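# Probabilistic On-Path Caching Matches the Delay Scaling of Optimal Placement in Content-Centric Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput and delay laws of wireless caching networks are usually derived for a placement computed from the known content popularity and installed in advance. We show that the network can reach the same delay by itself. Nodes are uniformly distributed, have caches of constant size, and issue independent requests with a common popularity distribution. Each request is served instantaneously by the closest holder, and delay is counted in hops. Each relay keeps a copy with probability $q$. We prove that if $q$ is at most the reciprocal of the network width in cells, the long-run average delay is within a constant factor of that of the best uncoded placement. This holds for every popularity distribution, eviction policy and initial state, with or without base stations. The proof treats the interacting caches exactly, with no independence or time-to-live approximation. Without base stations, and for $q\ge n^{-2}$ in a network of $n$ nodes, the same rule is also order-optimal in throughput for every Zipf exponent other than $3/2$. It is within a factor $O(\log^{3/2}M)$ of optimal for every distribution on $M$ objects. Finally, for ad hoc networks with Zipf exponent below $3/2$ and LRU, FIFO or random eviction, we locate up to a logarithmic factor the value of $q$ at which delay optimality is lost, in the usual scaling regime.

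## I. Introduction and Related Work

Caching in large networks is analyzed in one way and practiced in another. In scaling theory, a planner knows the popularity of every object, computes how many copies it deserves, and installs them at no cost. In content-centric architectures [8], a node stores some of the objects that it happens to relay and discards others to make room. This paper asks whether the second mechanism can deliver the performance promised by the first.

Gupta and Kumar [2] and El Gamal et al. [3] found the throughput and delay of random wireless networks with source-destination traffic. Mahdian and Yeh [1] carried this analysis over to content-centric ad hoc and heterogeneous networks. They place holders independently and uniformly, serve each request from the closest holder, and optimize the number of holders. Apart from truncations, an object of popularity $p$ should have a number of copies proportional to $p^{2/3}$. This rule appears earlier in Jin and Wang [4], who also evaluate an online approximation by simulation, and in Gitzenis et al. [5]. Jeon et al. [6] study random placement in a separate placement phase. Azimdoost et al. [7] let caches change over time, for equally popular objects whose copies expire according to independent timers.

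Cohen and Shenker [9] showed that replication along search paths gives the optimal allocation in equilibrium, when searches sample nodes uniformly and copies are evicted at a constant rate. Creating a copy with probability proportional to distance is also the idea of Meyerson's online facility location algorithm [10], which has neither capacities nor evictions. The rule studied here, in which each relay caches with a fixed probability, is standard [11], [12]. Networks using it are usually analyzed through approximations that decouple objects and caches [12]. Simulations show benefits from caching less [13], and from combining selective caching with nearest-replica routing [14].

For general topologies with fixed routes, Ioannidis and Yeh [15] proved that path replication with LRU, LFU or FIFO eviction can be arbitrarily suboptimal. They gave a gradient algorithm that approximates the optimal caching *gain*. In [16] they ask for guarantees on the routing *cost* itself. The distinction matters for scaling laws, where the optimal cost is typically a vanishing fraction of the cost without caches.

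In this paper, we obtain guarantees on the cost in the networks of [1]. A planar version of the balance argument in [9] suggests why this is possible. If copies of an object are $\ell$ hops apart, they are created at a rate proportional to $qp\ell$ per unit area, and lost at a rate proportional to their density $\ell^{-2}$. Equating the two gives a density proportional to $p^{2/3}$.

This is not a proof. Copies are spatially correlated. The eviction rate at a node is set by the traffic of all other objects, and that traffic depends on earlier evictions. We control this feedback by a geometric bound on the congestion of nearest-holder routes, together with a multiscale Lyapunov function. They lead to an inequality that bounds a norm of the traffic by a smaller power of itself.

We make three contributions. Optimality always refers to placements of whole, uncoded objects, with requests served separately through adjacent cells, as in [1].

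First, for small $q$ the average delay is within a constant factor of optimal, in both ad hoc and heterogeneous networks (Theorems 1 and 4). One value of $q$, depending only on the network width, works for all popularity distributions and all eviction policies, even adversarial ones.

Second, in ad hoc networks we bound the load of all cells simultaneously after an explicit transient (Theorem 2). This gives order-optimal throughput for Zipf exponents $\alpha\ne3/2$, and a gap of at most $O(\log^{3/2}M)$ in general.

Third, $q$ has to be small (Theorem 3). Consider an ad hoc network with $M=\Theta(n^\beta)$ objects, $0<\beta<1$, cells of $\Theta(\log n)$ nodes, Zipf exponent $\alpha<3/2$, and LRU, FIFO or random eviction. There our condition on $q$ for optimal delay is sharp up to a logarithmic factor, and caching at every relay loses a power of $n$.

## II. Network Model

There are $n$ nodes, placed independently and uniformly on a torus. The torus is divided into square cells, each covering a fraction $a(n)$ of its area. We take the side of a cell as the unit of length. The torus then has side $N=a(n)^{-1/2}$, which we take to be a power of two with $N\ge2$. The mean number of nodes per cell is $b=n/N^2=na(n)$. *Dyadic squares* are the half-open squares obtained by repeatedly quartering the torus.

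**Lemma 1.** *If $b\ge C\log n$ for a large enough constant $C$, then with high probability every cell has between $b/2$ and $2b$ nodes, and every dyadic square of side $1/32$ has at least $b/2048$ nodes.*

*Proof.* Apply the Chernoff bound to each of these $O(n)$ squares. ∎

From now on we fix node positions with these two properties.

There are $M\ge2$ objects of equal size, with popularities $p_1\ge\dots\ge p_M>0$ summing to one. Each node has a cache for $K$ objects, where $K\ge1$ is a constant. In the *ad hoc* network, each object also has one permanent copy at an arbitrary node. Permanent copies lie outside the caches, and a node has at most $K$ of them. In the *heterogeneous* network, the permanent copies are kept instead by $f\ge1$ base stations, each of which has all objects. We write $f=0$ for the ad hoc network. A *holder* of $m$ is a node or base station with a copy of $m$. The *state* is the content of all caches.

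The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, and on $\alpha$ in statements about the Zipf law $p_m\propto m^{-\alpha}$.

### A. Transmission Scheme

Each node requests object $m$ according to an independent Poisson process of rate $p_m/b$. This fixes the unit of time. The *route* of the request is a shortest segment from the node to the closest holder of $m$, with ties broken by a fixed rule. It may be a single point. In every cell that the route meets, one *relay* is chosen uniformly and independently among the nodes of that cell. The Interest Packet travels through the relays, and the Data Packet returns through them.

As in [1], the forwarding information needed to reach the closest holder is available at no cost. As in [15], a download is instantaneous on the time scale on which caches change.

### B. Caching Scheme

Each relay tosses an independent coin with success probability $q\in(0,1]$. On success it caches the object, unless it already holds it. If its cache is full, it first evicts one cached object. Caches change in no other way, so caching requires no additional transmissions.

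The *eviction policy* chooses the evicted object. Unless stated otherwise it is arbitrary. It may be randomized and may depend on the entire past of the network.

## III. Throughput and Delay

In a given state, define the *load* of cell $v$ by
$$\Lambda(v)=\sum_m\Lambda_m(v),\qquad \Lambda_m(v)=\frac{p_m}{b}\,\#\{\text{nodes whose route for }m\text{ meets }v\}.$$
This is the rate at which routes meet $v$. For a node $h$, we write $\Lambda(h)$ for the load of its cell. Always $\Lambda(v)\le N^2$.

Under the Protocol Model, a TDM schedule gives each cell a constant fraction of the time. In the fluid model of [1], [3], delay is then proportional to the number of hops, and throughput is inversely proportional to the traffic of the busiest cell. We adopt these as our performance measures and omit the constant factors.

**Definition 1 (Throughput).** The per-node throughput of a state is $\lambda=1/(b\max_v\Lambda(v))$.

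**Definition 2 (Delay).** The hop count of a route is the number of cells it meets. The delay of a state is the mean hop count of a request, namely $D=N^{-2}\sum_v\Lambda(v)$.

For a horizon $T$ and a function $F$ of the state, write
$$\langle F\rangle=\frac1T\int_0^T E[F(t)]\,dt .$$
We measure congestion by the norm
$$\|\Lambda\|=\Big\langle N^{-2}\sum_v\Lambda(v)^{4/3}\Big\rangle^{3/4},$$
which satisfies $\|\Lambda\|\ge\langle D\rangle$.

Our benchmark is, up to constants, the optimized delay of [1]:
$$D^*=\min\Big\{\sum_m p_m\max\Big\{1,\frac{N}{\sqrt{X_m+f+1}}\Big\}\;:\;X_m\ge0,\ \sum_mX_m\le nK\Big\}. \tag{1}$$
Define also
$$B=\max\Big\{1,\frac N{\sqrt{f+1}}\Big\},\qquad \ell_m=\min\Big\{B,\ \max\Big\{1,\Big(\frac{D^*}{b\,p_m}\Big)^{1/3}\Big\}\Big\},\qquad L=\ell_M .$$
Here $\ell_m$ is the spacing that the two-thirds rule assigns to object $m$. Note that $1\le\ell_m\le L\le B\le N$.

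**Lemma 2.** *Every state has $D\ge cD^*$ and $\lambda\le C/(bD^*)$. Moreover, $\sum_mp_m\ell_m\le CD^*$. In the ad hoc network,*
$$D^*=\Theta\Big(1+b^{-1/2}\Big(\sum_mp_m^{2/3}\Big)^{3/2}\Big). \tag{2}$$

*Proof.* See Appendix A. ∎

Our holders are not independent, so we need congestion bounds that hold in every state. Let $d_m(y)$ be the distance from a point $y$ to the closest holder of $m$, and let $\delta_m(v)=\inf_{y\in v}d_m(y)$.

**Lemma 3.** *In every state and for every $r\ge1$, at most $Cbr^2/(1+\delta_m(v))$ nodes have a route for $m$ that meets $v$ and has length at most $r$.*

*Proof.* See Appendix B. ∎

For $R=1,2,4,\dots$, a route of length $d$ has *class* $R$ if $R\le1+d<2R$. Let $\pi_m(R)$ be the average $\langle\cdot\rangle$ of the fraction of nodes whose route for $m$ has class $R$.

**Lemma 4.** $\|\Lambda_m\|\le Cp_m\sum_R R\,\pi_m(R)^{3/4}$.

*Proof.* Let $b\tau_R(v)$ be the number of routes for $m$ of class $R$ that meet $v$. By Lemma 3, $\tau_R(v)\le CR^2/(1+\delta_m(v))$.

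The part of a route at distance between $j$ and $j+1$ from its holder meets $O(1)$ cells, each with $\delta_m\ge j-\sqrt2$. Summing over the cells of one route of class $R$ therefore gives
$$\sum_{v\text{ on the route}}\tau_R(v)^{1/3}\le CR^{2/3}\sum_{0\le j\le2R}(1+j)^{-1/3}\le CR^{4/3}.$$
The sum of the left side over all routes of class $R$ is $b\sum_v\tau_R(v)^{4/3}$. Since $bN^2=n$, we get $\|\tau_R\|\le CR\,\pi_m(R)^{3/4}$. Apply Minkowski's inequality to $\Lambda_m=p_m\sum_R\tau_R$. ∎

A set is *vacant* for $m$ if it contains no holder of $m$. We use two elementary facts about a dyadic square $Q$ of side $R\ge1$.

- **(F1)** A route meets at most $CR$ cells of $Q$.
- **(F2)** If $Q$ is vacant for $m$, then at least $cbR^2$ nodes have a route for $m$ that meets at least $cR$ cells of $Q$.

For (F2) with $R\ge4$, take the nodes in the central square of side $R/2$, whose routes must leave $Q$. For $R\le2$, take all nodes of $Q$.

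## IV. Self-Optimized Caching

For a given request, let $I_h$ be the indicator that node $h$ is a relay and its coin succeeds. If the route meets the cell of $h$, then
$$q/(2b)\le E[I_h]\le2q/b. \tag{3}$$
A node can evict only when $I_h=1$. This is all that Theorems 1, 2 and 4 use about the eviction policy. The *drift* of a function of the state is its expected rate of change given the past.

### A. Delay

The key lemma says that large vacant regions persist only if the copies of the object sit in heavily loaded cells. For $R>0$, put
$$k_R=\max\{1,R/L\},\qquad g_R=Rk_R^{-3/5}=\min\{R,\ L^{3/5}R^{2/5}\}.$$
In sums over $Q$, the square $Q$ ranges over the dyadic squares of side at least one, and $R$ denotes its side. Define
$$Y_m=N^{-2}\sum_{Q\text{ vacant for }m}g_RR^3,\qquad U_m=N^{-2}\sum_{h\text{ caches }m}\big(\Lambda(h)/b\big)^{4/3}.$$

**Lemma 5.** *If $q\le1/L$, then for every initial state and eviction policy,*
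$$\langle Y_m\rangle\le C\Big(1+p_m^{-4/3}\langle U_m\rangle+\frac1{qp_mT}\Big).$$

*Proof.* Let $Z_Q$ be the number of holders of $m$ in $Q$, and set
$$\Phi=N^{-2}\sum_Q g_Rk_R\,e^{-Z_Q/k_R}.$$
There are $(N/R)^2$ squares of side $R$, and $g_Rk_R\le R^{7/5}$. Hence $0\le\Phi\le C$. The assumption on $q$ gives $qR\le k_R$.

*Requests for $m$.* These never remove a copy of $m$, so they increase no term of $\Phi$. Let $Q$ be vacant. By (F2), requests for $m$ whose routes meet at least $cR$ cells of $Q$ arrive at rate at least $cp_mR^2$. Every successful coin in $Q$ creates a holder. Such a request therefore lowers $e^{-Z_Q/k_R}$ in expectation by at least
$$1-\big(1-q(1-e^{-1/k_R})\big)^{cR}\ge c\,qR/k_R .$$
Thus requests for $m$ contribute at most $-cqp_mY_m$ to the drift of $\Phi$.

*Other requests.* Fix the route of such a request, and let $J$ be the number of successful coins in $Q$. Let $x$ be the number of copies of $m$ that it evicts in $Q$. Then $x\le\sum_hI_h\le J$, where $h$ ranges over the nodes of $Q$ that cache $m$. Hence
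$$k_R\big(e^{x/k_R}-1\big)\le xe^{x/k_R}\le\sum_hI_he^{J/k_R}.$$
If the route meets the cell of $h$, then (3), (F1) and the independence of the coins give
$$E\big[I_he^{J/k_R}\big]\le\frac{2eq}b\big(1+q(e^{1/k_R}-1)\big)^{CR}\le\frac{Cq}b .$$
Summing over requests with their rates, the contribution to the drift is at most
$$CqN^{-2}\sum_{h\text{ caches }m}\frac{\Lambda(h)}b\,\gamma_h,\qquad\text{where }\ \gamma_h=\sum_{Q\ni h}g_Re^{-Z_Q/k_R}. \tag{4}$$

*The weights $\gamma_h$ are controlled by vacant squares.* We claim that in every state
$$N^{-2}\sum_{h\text{ caches }m}\gamma_h^4\le C(1+Y_m). \tag{5}$$
Let $\Xi^4=\sum_{Q\ni h}g_R^4e^{-Z_Q/k_R}$. Since $g_{2R}\ge2^{2/5}g_R$, the terms of $\gamma_h$ with $g_R\le\Xi$ sum to at most $C\Xi$. The other terms sum to at most $\Xi^4/\Xi^3$. So $\gamma_h\le C\Xi$, and
$$\sum_h\gamma_h^4\le C\sum_QZ_Q\,g_R^4e^{-Z_Q/k_R}. \tag{6}$$

For each $Q$ with $Z_Q\ge1$, choose $j\ge1$ with $2Z_Q\le4^j<8Z_Q$. Divide $Q$ into $4^j$ dyadic squares of side $r=2^{-j}R$, which may be smaller than a cell. At least $Z_Q$ of them are vacant. Charge $g_R^4e^{-Z_Q/k_R}$ to each vacant one. These charges cover the term of $Q$ in (6).

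Now fix a vacant square of side $r$. It is charged at most once for each $j$. Put $x_j=2^j/k_r$. Since $k_R\le2^jk_r$, we have $Z_Q/k_R\ge x_j/8$. Since $R=x_j\cdot rk_r$, we have $g_R\le\max\{x_j,x_j^{2/5}\}\,g_{rk_r}$. The $x_j$ form a geometric sequence, so the total charge is at most
$$g_{rk_r}^4\sum_j\max\{x_j,x_j^{2/5}\}^4e^{-x_j/8}\le Cg_{rk_r}^4\le Cg_rr^3 .$$
In the last step, $g_{rk_r}^4=r^4=g_rr^3$ if $r\le L$. If $r>L$, then $g_{rk_r}^4=L^4k_r^{16/5}\le L^4k_r^{17/5}=g_rr^3$.

Squares with $r\ge1$ thus receive at most $CN^2Y_m$ in total. Squares with $r<1$ receive at most $C\sum_{r<1}(N/r)^2r^4\le CN^2$. This proves (5).

*Conclusion.* In (4), use the inequality $x\gamma\le\varepsilon p_m\gamma^4+(\varepsilon p_m)^{-1/3}x^{4/3}$ with a small constant $\varepsilon$, and then (5). The total drift of $\Phi$ is at most
$$-cqp_mY_m+Cqp_m+Cqp_m^{-1/3}U_m .$$
Take expectations, integrate over $[0,T]$, and use $0\le\Phi\le C$. ∎

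**Theorem 1.** *Consider the ad hoc network with any popularity distribution, eviction policy and initial state. Let $q\le1/L$, which holds in particular if $q\le1/N=\sqrt{a(n)}$. Then for every $T\ge M/q$,*
$$cD^*\le\langle D\rangle\le\|\Lambda\|\le CD^* .$$

*Proof.* By Lemma 2, only the last inequality needs proof. Put $y_m=1+\langle Y_m\rangle$.

A route of class $R\ge4$ has length at least $3R/4>R/\sqrt2$. So its requester lies in a vacant dyadic square of side $R/2$. Counting the nodes in such squares, and using $L\ge\ell_m$, gives
$$\pi_m(R)\le\frac{Cy_m}{Rg_R}\le Cy_m\big(R^{-2}+\ell_m^{-3/5}R^{-7/5}\big).$$
This bound is trivial for $R\le2$. Insert it in Lemma 4, together with $\pi_m(R)\le1$. The sums over $R$ converge because $\frac75\cdot\frac34>1$, and we obtain
$$\|\Lambda_m\|\le Cp_m\Big(y_m^{1/2}+\big(y_m\ell_m^{-3/5}\big)^{5/7}\Big)\le Cp_m\ell_m\big(1+y_m/\ell_m^2\big)^{5/7}.$$
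No route is longer than $N=B$, so Lemma 4 also gives
$$\|\Lambda_m\|\le Cp_mB. \tag{7}$$
Let $x_m=y_m/\ell_m^2$ if $\ell_m<B$, and $x_m=0$ otherwise. In both cases,
$$\|\Lambda_m\|\le Cp_m\ell_m(1+x_m)^{5/7}. \tag{8}$$

We now use the finite size of the caches. A cell contains at most $2Kb$ cached copies, so
$$\sum_m\langle U_m\rangle\le2Kb^{-1/3}\|\Lambda\|^{4/3}.$$
If $\ell_m<B$, then $p_m^{1/3}\ell_m\ge(D^*/b)^{1/3}$. Write $\theta=\|\Lambda\|/D^*$. From Lemma 5, $T\ge M/q$ and $D^*\ge1$, we get
$$\sum_mp_m\ell_mx_m\le C\sum_{m:\,\ell_m<B}\Big(p_m+\frac{\langle U_m\rangle}{p_m^{1/3}\ell_m}+\frac1{qT}\Big)\le CD^*\big(1+\theta^{4/3}\big).$$
Sum (8) over $m$ and apply Hölder's inequality and Lemma 2:
$$\|\Lambda\|\le C\Big(\sum_mp_m\ell_m\Big)^{2/7}\Big(\sum_mp_m\ell_m(1+x_m)\Big)^{5/7}\le CD^*\big(1+\theta^{20/21}\big).$$
Thus $\theta\le C(1+\theta^{20/21})$. Since $\theta$ is finite, $\theta\le C$. ∎

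For example, let $M=\Theta(n^\beta)$ with $0<\beta<1$, and $b=\Theta(\log n)$. By (2), the single choice $q=\sqrt{a(n)}$ gives all five optimized Zipf delays of [1]:
$$\langle D\rangle=\begin{cases}\Theta(1),&\alpha>3/2,\\ \Theta(\log M),&\alpha=3/2,\\ \Theta\big(M^{3/2-\alpha}/\sqrt{\log M}\big),&1<\alpha<3/2,\\ \Theta\big(\sqrt M/(\log M)^{3/2}\big),&\alpha=1,\\ \Theta\big(\sqrt{M/\log M}\big),&\alpha<1.\end{cases}$$
No node needs to know $\alpha$, $M$, or the rank of any object.

### B. Throughput

Throughput depends on the busiest cell, so it needs more than a moment bound. We show that in the ad hoc network, a bound $A$ on all loads soon improves to $A/2$, unless $A$ is already of order
$$A^*=1+b^{-1/2}\Big(\sum_mp_m^{1/3}m^{-1/2}\Big)^3 .$$

Fix $A\ge1$. Let $\Gamma\ge2$ be the constant of Lemma 6 below, and put $\mu=qA/b$ and $\eta=\Gamma A/b$. For each object $m$ we partition the nodes into *tiles*.

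- If $p_m\ge\eta$, put $s_m=1$ and $\kappa_m=\lfloor p_m/\eta\rfloor\le b/2$. Split the nodes of each cell into $\kappa_m$ tiles, each with at least $b/(4\kappa_m)$ nodes.
- If $p_m<\eta$, put $\kappa_m=1$. Let $s_m$ be the least power of two with $p_ms_m^3\ge\eta$, or $N$ if that is smaller. The tiles are the node sets of the dyadic squares of side $s_m$.

In both cases,
$$\psi_m:=p_ms_m^2/\kappa_m\le4\min\{\eta,\ \eta^{2/3}p_m^{1/3}\}. \tag{9}$$
A pair consisting of an object and one of its tiles is *vacant* if the tile is vacant for that object. For $t\ge1/\mu$, let $\mathcal E_t$ be the event that all loads are at most $A$ throughout $[t-1/\mu,t]$. The next lemma takes the place of independence between objects.

**Lemma 6.** *If $q\le1/N$ and $\Gamma$ is a large enough constant, then for every fixed set of $S$ pairs,*
$$\Pr(\mathcal E_t\text{ holds and all }S\text{ pairs are vacant at time }t)\le Ce^{-S/2}.$$

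*Proof.* See Appendix C. ∎

**Theorem 2.** *Consider the ad hoc network with $b\ge C_0\log n$ for a large enough constant $C_0$, and let $n^{-2}\le q\le1/N$. Take any popularity distribution, eviction policy and initial state, and any $t\ge b/(qA^*)$. With probability $1-O(1/n)$, all loads are at most $CA^*$ throughout $[t,t+n^3]$. On this event, throughout the interval,*

1. *$\lambda=\Theta\big(1/(na(n)D^*)\big)$ and $D=\Theta(D^*)$ if the popularity is Zipf with $\alpha\ne3/2$;*
2. *$\lambda\ge c\big/\big(na(n)D^*\log^{3/2}M\big)$ for every popularity distribution.*

*Proof.* We first fix $A\ge1$, a time $t\ge1/\mu$ and a cell $v$.

*Load in terms of vacant tiles.* Let $r_m$ be the larger of $1$ and the length of the longest route for $m$ that meets $v$. If $r_m<2s_m$, put $z_m=0$. Otherwise choose $j\ge1$ with $2^js_m\le r_m<2^{j+1}s_m$, and put $z_m=4^{j-1}\kappa_m$. In that case, the dyadic square of side $2^{j-1}s_m$ containing the requester of the longest route is vacant and consists of $z_m$ tiles. It lies within distance $2^{j+1}s_m$ of $v$, so given $j$ it has at most $C$ possible positions.

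We have $p_mr_m^2\le4p_m+16\psi_m(1+z_m)$. With $w_m=1/(1+\delta_m(v))$, Lemma 3 gives
$$\Lambda(v)\le C+C\sum_m\psi_m(1+z_m)w_m .$$
Put $\omega_m=\sqrt{b/m}$. For $z\ge0$, $\omega>0$ and $0<w\le1$,
$$zw\le\min\{z,\omega z^3\}+\omega^{-1/2}w^{3/2},$$
as one sees by distinguishing whether $w\le\omega z^2$. Using this with $z=1$ and $z=z_m$,
$$\Lambda(v)\le C+C\sum_m\psi_m\Big(\omega_m+\omega_m^{-1/2}w_m^{3/2}+\min\{z_m,\omega_mz_m^3\}\Big). \tag{10}$$

*The first two sums.* Let
$$\Psi=\eta^{2/3}\sqrt b\sum_mp_m^{1/3}m^{-1/2}\le CA^{2/3}(A^*)^{1/3}.$$
By (9), the first sum in (10) is at most $4\Psi$.

At most $Cb(1+r)^2$ objects have a holder within distance $r$ of $v$. So the $j$-th largest $w_m$ is at most $C\sqrt{b/j}$, and the sum of $w_m^{3/2}$ over any $j$ objects is at most $Cb^{3/4}j^{1/4}$. Apply this to the blocks $2^i\le m<2^{i+1}$. Since $p_m$ is nonincreasing, the second sum is at most
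$$C\eta^{2/3}\sqrt b\sum_{i:\,2^i\le M}p_{2^i}^{1/3}2^{i/2}\le C\Psi .$$

*The third sum.* Put $\xi_m=\psi_m\min\{z_m,\omega_mz_m^3\}/(16\eta)$. By (9), $\xi_m\le z_m/4$, so
$$e^{\xi_m}-1\le(\psi_m\omega_m/\eta)\,z_m^3e^{z_m/4}.$$
Fix a set $\mathcal I$ of objects. Sum over the nonzero values of $z_m$ and the positions of the vacant squares for $m\in\mathcal I$. Lemma 6 gives
$$E\Big[\mathbf 1_{\mathcal E_t}\prod_{m\in\mathcal I}(e^{\xi_m}-1)\Big]\le C\prod_{m\in\mathcal I}\Big(\frac{C\psi_m\omega_m}\eta\sum_{z\ge1}z^3e^{-z/4}\Big).$$
Summing over all $\mathcal I$ yields $E[\mathbf 1_{\mathcal E_t}e^{\sum_m\xi_m}]\le Ce^{C\Psi/\eta}$. Apply Markov's inequality and a union bound over cells. Except with probability $O(n^{-10})$, the event $\mathcal E_t$ implies
$$\max_v\Lambda(v)\le C\Big(1+A^{2/3}(A^*)^{1/3}+\frac{A\log n}b\Big)\quad\text{at time }t.$$
The right side is at most $A/2$ if $C_0$ is large and $A\ge C_1A^*$ for a large constant $C_1\ge2$. For such $A$,
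$$\Pr\big(\mathcal E_t\text{ holds and some load exceeds }A/2\text{ at time }t\big)=O(n^{-10}). \tag{11}$$

*All times.* Let $[t_0,t_1]$ have length at most $2n^3$. Suppose some load exceeds $A/2$ during $[t_0+1/\mu,t_1]$, first at time $t'$, while all loads are at most $A$ on $[t_0,t']$. The total request rate is $N^2$. So with conditional probability $1/e$, no request arrives during the next $N^{-2}$ time units, and the event in (11) then holds at all those times. Integrating (11) over $t$ shows that our supposition has probability $O(n^{-6})$.

*Iteration.* Now let $t$ be as in the theorem. Start at time $t-b/(qA^*)$ with the smallest $A=2^iC_1A^*$, $i\ge0$, that is at least $N^2$. This bound holds at all times. Halve it repeatedly down to $C_1A^*$, each time on the remaining interval up to $t+n^3$. There are $O(\log n)$ stages. Their waiting times $b/(qA)$ sum to at most $b/(qA^*)\le n^3$. This proves the load bound.

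Finally, the Cauchy–Schwarz inequality and (2) give $A^*\le CD^*\log^{3/2}M$. For a Zipf law, both $(\sum_m m^{-\alpha/3-1/2})^3$ and $(\sum_m m^{-2\alpha/3})^{3/2}$ are $\Theta(M^{3/2-\alpha})$ if $\alpha<3/2$, and both are $\Theta(1)$ if $\alpha>3/2$. In these cases $A^*=\Theta(D^*)$. Lemma 2 completes the proof. ∎

The transient in Theorem 2 amounts to $1/(qA^*)$ requests per node. Since the initial state is arbitrary, the same bound applies to recovery after the popularity distribution changes.

### C. The Caching Probability

When $q$ is large, one request leaves many copies along a single line, and most of them are wasted. To turn this into a lower bound, we must rule out that well-spread old copies survive in cells with little traffic.

**Lemma 7.** *Let $\sigma\ge1$, and suppose that object $m$ has $X$ holders. Then all but $C\sigma N\sqrt X$ cells $v$ are vacant for $m$ and satisfy $\Lambda_m(v)\ge c\sigma p_m$.*

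*Proof.* See Appendix D. ∎

Consider the ad hoc network with Zipf exponent $0\le\alpha<3/2$. Put $G=M/b$ and $P=Mp_M$. By (2), $D^*=\Theta(1+P\sqrt G)$. If $P\sqrt G\ge1$, it follows that $L=\Theta(\sqrt G)$.

**Theorem 3.** *In this setting, suppose that $G\ge3$ and $P\sqrt G\ge1$, and that eviction is LRU, FIFO or uniformly random. For every $q\in(0,1]$, every initial state and all large enough $T$,*
$$\frac{\langle D\rangle}{D^*}\ge c\min\Big\{\sqrt{\frac nM},\ \Big(\frac{qL}{\log G}\Big)^{1/4}\Big\}.$$

*Proof.* Put $\sigma=G^{1/4}(q^{-1}\log G)^{1/2}\ge1$.

*Quiet cells.* Call a cell *quiet* if it is exceptional in Lemma 7 for more than half of the objects. The network has at most $2Kn$ copies. By Cauchy–Schwarz, the number of exceptional object-cell pairs is at most $C\sigma N\sqrt{Mn}$. So in every state, the fraction of quiet cells is at most $C\sigma/\sqrt G$. By (3) and $p_m\ge p_M$, each node in any other cell inserts new objects at rate at least $\nu=cq\sigma P/b$.

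*Stale copies.* Let $\tau=C_2\nu^{-1}\log G$ for a large constant $C_2$. A cached copy is *stale* at time $t\ge\tau$ if no route for its object met its cell during $[t-\tau,t]$. At most a fraction $C\sigma/\sqrt G$ of the cells are quiet for more than half of this window. In any other cell, the insertion process of each node has cumulative intensity at least $\nu\tau/2$.

For a counting process $J$ with cumulative intensity $\mathcal A$, the process $2^{-J}e^{\mathcal A/2}$ is a supermartingale. Hence the probability that $\mathcal A\ge\nu\tau/2$ but $J<\nu\tau/4$ is at most $e^{-c\nu\tau}$. Under LRU or FIFO, an unused copy cannot survive $K$ insertions. Under random eviction, it survives $j>K$ insertions with probability at most $(1-1/K)^{j-K}$. So the expected number of stale copies is at most
$$Cn\big(\sigma/\sqrt G+e^{-c\nu\tau}\big)\le Cn\sigma/\sqrt G .$$

*Covering.* Consider only objects with $m>M/2$, for which $p_M\le p_m\le3p_M$. Let $H\ge1$ be the hop count averaged uniformly over nodes and these objects, and then by $\langle\cdot\rangle$. Then $\langle D\rangle\ge PH/2$. The length of a route is at most $\sqrt2$ times its hop count. By Markov's inequality, on average at least half of the node-object pairs have a holder within distance $3H$.

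At a time $t\ge\tau$, every copy is permanent, or stale, or lies in a cell met by a route for its object during the last $\tau$ time units. The $3H$-neighborhood of a point meets $O(H^2)$ cells. That of the cells of a route with $H'$ hops meets $O(H^2+HH')$ cells. Requests for $m$ arrive at rate $p_mN^2$, and each is counted for a time $\tau$. Averaging over these objects and over $[0,T]$ gives
$$\frac12\le\frac\tau T+CH^2\Big(\frac1{N^2}+\frac\sigma{G^{3/2}}+p_M\tau\Big).$$
By the choice of $\sigma$, the last two terms in parentheses are $O\big(G^{-5/4}(q^{-1}\log G)^{1/2}\big)$. For $T\ge4\tau$ we conclude that
$$H\ge c\min\{N,\ G^{5/8}(q/\log G)^{1/4}\}.$$
Divide $PH/2$ by $D^*=\Theta(P\sqrt G)$, and use $N/\sqrt G=\sqrt{n/M}$. ∎

The hypotheses on $G$ and $P$ hold for large $n$ when $M=\Theta(n^\beta)$ with $0<\beta<1$ and $b=\Theta(\log n)$. In that regime, the delay is order-optimal for $q\le1/L$, and it is not order-optimal for $q=\omega(L^{-1}\log L)$. At $q=1$ it exceeds the optimum by a power of $n$.

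## V. Heterogeneous Wireless Networks

Now let $f\ge1$ base stations be placed independently and uniformly on the torus, as in [1]. They hold all objects and issue no requests. A request goes to the closest holder, whether a node or a base station. The number of objects is unrestricted. Expectations now include the positions of the base stations.

**Theorem 4.** *Consider the heterogeneous network with any popularity distribution, eviction policy and initial state. Let $q\le1/L$, which holds in particular if $q\le\min\{1,\sqrt{(f+1)a(n)}\}$. Then for every $T\ge M/q$,*
$$cD^*\le\langle D\rangle\le CD^*,$$
*where $D^*$ is given by (1).*

*Proof.* The proofs of Lemmas 2–5 apply for every $f$. The proof of Theorem 1 uses $f=0$ only to obtain (7), so it suffices to prove (7).

If a route has class $R\ge4$, the dyadic square of side $R/2$ containing its requester has no base station. This has probability
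$$\big(1-R^2/(4N^2)\big)^f\le CB^2/R^2 .$$
Hence $\pi_m(R)\le\min\{1,CB^2/R^2\}$ for all $R$. Lemma 4 now gives $\|\Lambda_m\|\le Cp_mB$. ∎

Thus, to obtain order-optimal delay, no one has to decide which objects to leave to the base stations. The choice $q=\sqrt{a(n)}$ does not even depend on their number. We make no throughput claim in this setting. The proof of Theorem 2 needs a bound on the number of objects held near a cell, and that bound fails next to a base station.

## VI. Conclusions

In the fluid model with closest-holder routing, instantaneous downloads and a common popularity distribution, one coin toss per relay achieves the delay of the best uncoded placement up to a constant factor. This requires no knowledge of popularity and no placement phase, and it holds for every eviction policy. In ad hoc networks, the same rule achieves order-optimal throughput for Zipf exponents other than $3/2$. The caching probability, by contrast, can change the order of the delay.

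We have not determined whether the logarithmic gap in Theorem 2 is necessary, or whether the exponent in Theorem 3 is tight. The cost of keeping forwarding information current is outside the model.

## Appendix

### A. Proof of Lemma 2

Let $X_m$ be the number of cached copies of $m$ in a state. Discs of radius $r\ge1$ around its holders contain at most $Cbr^2(X_m+f+1)$ nodes. Take $r=cN/\sqrt{X_m+f+1}$. If $r\ge1$, at least half of the nodes lie outside these discs. Every route has at least one hop. Hence $D\ge cD^*$. The bound on $\lambda$ follows from $\max_v\Lambda(v)\ge D$.

Next let $(X_m)$ attain (1). Put $\rho_m=X_m/N^2$ and $z_m=\max\{1,N/\sqrt{X_m+f+1}\}$. If $X_m\le f+1$, then $\ell_m\le B\le\sqrt2z_m$. Otherwise $2\rho_mz_m^2\ge1$, and the arithmetic-geometric mean inequality gives
$$p_m^{2/3}(D^*/b)^{1/3}\le(p_mz_m)^{2/3}(2\rho_mD^*/b)^{1/3}\le p_mz_m+\rho_mD^*/b .$$
In both cases $p_m\ell_m\le\sqrt2p_mz_m+\rho_mD^*/b$. Since $\sum_m\rho_m\le Kb$, we get $\sum_mp_m\ell_m\le(\sqrt2+K)D^*$.

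For the upper bound in (2), take $X_m$ proportional to $p_m^{2/3}$. For the lower bound, $M\le Kn$ gives $\sum_m(X_m+1)\le2Kn$. Hölder's inequality then yields
$$\sum_mp_m^{2/3}\le\Big(\sum_m\frac{p_m}{\sqrt{X_m+1}}\Big)^{2/3}(2Kn)^{1/3}.$$
Together with $D^*\ge1$, this proves (2). ∎

### B. Proof of Lemma 3

We show that routes through a common cell are nearly parallel. Estimates of this kind are standard for transport rays [17]; we include the short argument.

Lift the torus periodically to the plane, and write $d=d_m$ and $\delta=\delta_m(v)$. The function $d$ is 1-Lipschitz and decreases at unit speed along every route. The nodes in question lie within distance $r$ of $v$, which settles the case $\delta\le1$. There are no such nodes if $\delta>r$. So assume $1<\delta\le r$.

For each such node, choose a point $y$ of its route in a fixed lift of $v$. Write the position of the node as $y+\rho u$, where $-u$ is the unit direction of the route. At most $Cb$ nodes have $\rho<1$.

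Fix a power of two $R\in[1,r]$ and put $\sigma=\min\{R,\delta\}$. Consider two nodes with $\rho,\rho'\in[R,2R)$, and let $w=y-y'$. We have $d(y\pm\sigma u)=d(y)\pm\sigma$, and likewise for $y',u'$. Therefore
$$\begin{aligned}4\sigma&=[d(y+\sigma u)-d(y'-\sigma u')]+[d(y'+\sigma u')-d(y-\sigma u)]\\&\le|\sigma(u+u')+w|+|\sigma(u+u')-w|\\&\le2\big(\sigma^2|u+u'|^2+|w|^2\big)^{1/2}.\end{aligned}$$
Since $|u+u'|^2=4-|u-u'|^2$, this gives $|u-u'|\le|w|/\sigma\le\sqrt2/\sigma$.

All nodes with $\rho\in[R,2R)$ thus lie within distance $CR/\sigma$ of one segment of length $R$. This region meets at most $CR^2/\sigma\le C(R+R^2/\delta)$ cells. Summing over $R$ gives at most $C(r+r^2/\delta)\le Cr^2/\delta$ cells, each with at most $2b$ nodes. ∎

### C. Proof of Lemma 6

Let $V$ be the number of vacant pairs among the given $S$. Suppose a request vacates $V^+$ of them and fills $V^-$. Then
$$e^{V^+-V^-}-1\le(e^{V^+}-1)-(1-e^{-V^-}).$$
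Let $J$ be the number of successful coins on the route. The route has at most $CN$ coins, and $q\le1/N\le1/2$. So, conditionally on $I_h=1$, we have $E[e^J]\le C$ and $\Pr(J=1)\ge c$.

Designate one holder in each nonvacant pair. The pair can become vacant only if $I_h=1$ for that holder. Each eviction vacates at most one pair, so $V^+\le J$. Hence $e^{V^+}-1\le\sum I_he^J$, where the sum is over nonvacant pairs. By (3), as long as all loads are at most $A$, this term has expected rate at most $C_3\mu S$.

Next, every vacant tile of object $m$ satisfies
$$\frac1b\sum_{h\in\text{tile}}\Lambda_m(h)\ge c\eta .$$
If $p_m\ge\eta$, this follows from $\Lambda_m(h)\ge p_m/2$ and the size of the tile. If $p_m<\eta$, it follows from (F2) and $p_ms_m^3\ge\eta$, because a tile of side $N$ is never vacant.

For a request for $m$, we have $1-e^{-V^-}\ge\frac12\mathbf 1_{\{J=1\}}\sum I_h$. Here the sum is over the nodes of the vacant tiles of $m$ that belong to the given set. By (3), this term has expected rate at least $cq\eta V=c_3\Gamma\mu V$. The constants $C_3$ and $c_3$ do not depend on $\Gamma$.

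Choose $\Gamma\ge2$ with $c_3\Gamma\ge2(C_3+1)$. Distinguish whether $V\ge S/2$. While all loads are at most $A$, the drift of $e^V$ is at most
$$\mu e^V(C_3S-c_3\Gamma V)\le-\mu Se^V+(C_3+1)\mu Se^{S/2}.$$
Start at time $t-1/\mu$, and replace $e^V$ by zero from the first moment at which a load exceeds $A$. The modified process satisfies the same drift bound at all times. Its initial value is at most $e^S$, so Gronwall's inequality gives
$$E\big[\mathbf 1_{\mathcal E_t}e^{V(t)}\big]\le1+(C_3+1)e^{S/2}.$$
Markov's inequality completes the proof. ∎

### D. Proof of Lemma 7

Lift to the plane again and write $d=d_m$. Call a point $y$ *open* if there is a unit vector $u$ with $d(y+su)=d(y)+s$ for all $|s|\le4\sigma$.

Consider the Voronoi region of a holder $h$, with area $a_h$ and radial function $\varrho(\varphi)$. The point with polar coordinates $(r,\varphi)$ about $h$ is open if $4\sigma\le r\le\varrho(\varphi)-4\sigma$. By Cauchy–Schwarz, the rest of the region has area at most
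$$\int_0^{2\pi}8\sigma\varrho(\varphi)\,d\varphi\le C\sigma\sqrt{a_h}.$$
Since $\sum_ha_h=N^2$, the points that are not open have total area at most $C\sigma N\sqrt X$. So all but $C\sigma N\sqrt X$ cells contain an open point $y$ in their central square of side $1/2$. Let $v$ be such a cell. It is vacant because $d(y)\ge4$.

Let $x_0=y+\rho u$ with $0\le\rho\le\sigma$. Consider a node at $x=x_0+w$ with $|w|\le1/20$, whose route has direction $-u'$. This route is longer than $\sigma$. The Lipschitz property gives
$$d(x)\le d(x_0)-\sigma+|\sigma u+w|,\qquad d(x_0)+\sigma\le d(x)-\sigma+|\sigma(u+u')-w| .$$
Hence $3\sigma\le|\sigma u+w|+|\sigma(u+u')-w|$. Bound the two norms by $|z|\le(|z|^2+s^2)/(2s)$, with $s=\sigma$ and $s=2\sigma$ respectively. Writing $\chi=\sigma|u-u'|$, we obtain $\chi^2\le2|w|\chi+3|w|^2$, and so $\chi\le3|w|$.

The point $x-\rho u'$ of the route is therefore within $4|w|<1/4$ of $y$, and lies in $v$. By Lemma 1, each disc of radius $1/20$ contains at least $cb$ nodes. Taking $\rho=0,1,\dots,\lfloor\sigma\rfloor$ gives at least $c\sigma b$ nodes whose routes meet $v$. ∎
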